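# The Resolution Limit of Phase-Blind Graphical Model Learning for Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many samples $n$ are needed to recover the conditional independence graph of a $p$-dimensional stationary Gaussian time series whose edges have weight at least $\rho$. Sparse-group penalized likelihood methods average the periodogram over adjacent frequency bands. Their output is unchanged if each channel is given an arbitrary phase in each band, and we call any rule with this property phase-blind.

We assume bounded degree, a spectrum bounded above and below, and bands chosen independently of the data. For vector autoregressions of fixed order and small $\rho$, the best phase-blind rule with the best bandwidth needs $n\asymp\rho^{-2}\ln p+\rho^{-9/4}\sqrt{\ln p}$. An unrestricted rule needs only order $\rho^{-2}\ln p$. For fixed $p\ge4$, global minimizers of a suitably tuned log-sum objective attain the exponent $9/4$, while the sparse-group lasso with phase-blind tuning has exponent at least $5/2$. For rational spectra and fixed $p$, the best phase-blind exponent tends to $3$ as the order grows, while $\rho^{-2}\ln(1/\rho)$ samples suffice without the restriction. The proofs do not approximate the Fourier coefficients by independent variables.

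## 1. Introduction

The conditional independence graph of a stationary Gaussian series $x(t)\in\mathbb R^p$ joins two components when they remain dependent given all the other component series. Let $R(\tau)=\mathbb E\,x(t+\tau)x(t)^\top$. Let $S(f)=\sum_\tau R(\tau)e^{-\iota2\pi f\tau}$ be the power spectral density (PSD), and put $\Phi(f)=S(f)^{-1}$. Dahlhaus [1] proved that $\{i,j\}$ is an edge exactly when $\Phi_{ij}\not\equiv0$.

The graph is often learned by smoothing the periodogram and minimizing a penalized Whittle criterion. The penalty is a group lasso in [2] and a sparse-group lasso (SGL) in [3]. Tugnait [4] substituted the log-sum penalty (LSP) of [5], bounded the Frobenius error of a local minimizer, and observed much better edge detection in simulations. Graph recovery guarantees followed in [6], assuming that the PSD is constant on each band. A similar blockwise model is analyzed in [7], and other recent methods appear in [8–10]. The lower bound of order $\rho^{-2}\ln p$ in [11] applies to all rules, so it does not measure any cost of smoothing.

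In this paper we determine how far the approach of [4] can be improved by changing the penalty or its tuning. On vector autoregressive (VAR) models of fixed dimension, it cannot uniformly resolve edges weaker than order $n^{-4/9}$, although $n^{-1/2}$ is achievable by other means. The log-sum objective reaches $n^{-4/9}$ and the lasso does not. The key example is a three-node VAR(1) model that no phase-blind rule can reliably distinguish from a white noise with one more edge.

Several ingredients are classical. Delays bias smoothed cross-spectra [12], and $n^{-4/9}$ is the testing rate for twice differentiable signals [13]. Our upper bound uses likelihood statistics of the kind studied in [14–16] and a search over neighborhoods adapted from [17]. What is new, to our knowledge, is that a symmetry of the method forces this nonparametric rate on a parametric class, with matching bounds that include the dependence on $p$.

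*Notation:* We write $\iota=\sqrt{-1}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and TV is total variation distance. Frequencies lie on the circle $\mathbb R/\mathbb Z$, and integrals are over this circle. The covariance of a complex array means that of its real and imaginary parts. The proper complex Gaussian law is $\mathcal N_c$.

## 2. Penalized Negative Log-Likelihood and Phase-Blind Rules

We use the bands of [4]. Fix an odd window length $K$ such that $M=\lfloor(n-K-1)/(2K)\rfloor\ge1$. Then $2KM<n\le6KM$. Put $h=K/n$. For $k\le M$, band $k$ is $\mathcal B_k=\{(k-1)K+1,\dots,kK\}$, with center frequency $\tilde f_k=((k-1)K+(K+1)/2)/n$. Define

$$
\mathbf d_m=\frac1{\sqrt n}\sum_{t=0}^{n-1}x(t)e^{-\iota2\pi mt/n},\qquad
\xi_k=[\mathbf d_m]_{m\in\mathcal B_k}\in\mathbb C^{p\times K},\qquad
\hat S_k=\frac{\xi_k\xi_k^H}{K}.
$$

For Hermitian $\Phi_k\succ0$, let $\Phi^{(ij)}=([\Phi_k]_{ij})_{k\le M}$ and $G=\sum_k\{\operatorname{tr}(\hat S_k\Phi_k)-\ln\det\Phi_k\}$. The objectives of [3, 4] are

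$$
G+\lambda_1\sum_k\sum_{i\ne j}P(|[\Phi_k]_{ij}|)+\lambda_2\sum_{i\ne j}P(\|\Phi^{(ij)}\|).\tag{1}
$$

Here $P(u)=u$ for SGL and $P(u)=\ln(1+u/\epsilon)$ for LSP. The selected edges are the pairs with $\hat\Phi^{(ij)}\ne0$.

**Definition.** A possibly randomized rule $\hat{\mathcal E}$ is *phase-blind* if it depends on the data only through $\{\hat S_k\}$ and is unchanged by $\hat S_k\mapsto D_k\hat S_kD_k^H$, for all diagonal unitary $D_1,\dots,D_M$.

Conjugating both $\hat S_k$ and $\Phi_k$ by $D_k$ preserves $G$ and every modulus $|[\Phi_k]_{ij}|$. Hence global minimization with any penalty on these moduli is phase-blind, provided ties are broken in terms of the edge sets.

The algorithm of [4] is phase-blind as well. Each reweighted subproblem is strictly convex, its weights depend only on moduli, and the BIC used for tuning is invariant. Tests based on moduli of partial coherences computed from $\{\hat S_k\}$ are further examples.

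## 3. Resolution Limit

Fix $\beta>1$ and integers $d\ge2$, $r\ge1$. Let $p\ge3$, and assume:

- **(A1)** The series is real, zero-mean, stationary and Gaussian, with $\beta^{-1}I\preceq S(f)\preceq\beta I$.
- **(A2)** Its edge set $\mathcal E_0$ has maximum degree at most $d$.

We consider two classes of such series.

- In $\mathcal A_r$, the entries of $\Phi$ are trigonometric polynomials of degree at most $r$. These are the VAR($r$) models.
- In $\mathcal R_r$, each entry of $S$ is a ratio of polynomials in $e^{-\iota2\pi f}$ of degree at most $2r$. These are vector ARMA models.

The weight of an edge is $\rho_{ij}=(\int|\Phi_{ij}(f)|^2df)^{1/2}$, the continuous form of the normalized group norm in (1). A rule is *reliable at level $\rho$* on a class if $\mathbb P(\hat{\mathcal E}=\mathcal E_0)\ge3/4$ for every member whose edges all have weight at least $\rho$. Put

$$
\nu=\left(\frac{\ln p+\sqrt{M\ln p}}{n}\right)^{1/2}.
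$$

Unless stated otherwise, positive constants $c,C$ depend only on $\beta,d,r$.

**Theorem 1 (Lower bound).** For every window, a phase-blind rule that is reliable at level $\rho$ must have

$$
\rho\ge c\min\{1,\;M^{-2}+\nu\}\quad\text{on }\mathcal A_r,
$$

$$
\rho\ge c\min\{1,\;M^{-1/2}K^{-1/(4r)}+\nu\}\quad\text{on }\mathcal R_r,\ r\ge2.
$$

**Theorem 2 (Attainment).** Let $K^2\ge M$. Put $\zeta=M^{-2}+\nu$ for $\mathcal A_r$ and $\zeta=M^{-1/2}+\nu$ for $\mathcal R_r$.

(a) Some phase-blind rule is reliable at level $C\zeta$.

(b) Allow the constants to depend on $p$, and let $K\ge C$. There are deterministic $\lambda_2,\epsilon>0$ such that global minimization of the LSP objective with $\lambda_1=0$ is reliable at level $C\zeta$, whichever minimizer is chosen.

**Theorem 3 (Other rules).**

(a) There are unrestricted rules that are reliable at level $C\sqrt{\ln p/n}$ on $\mathcal A_r$, and at level $C\sqrt{\ln(np)/n}$ on $\mathcal R_r$.

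(b) Let $p\ge4$, $M\ge C$, $K\ge(\ln M)^2$ and $0<\rho\le cK^{-1/2}$. Both classes contain a white noise with one edge, of weight at least $\rho$, such that with probability at least $1/2$ no choice of $\lambda_1,\lambda_2$ makes SGL select $\mathcal E_0$.

**Corollary.** Choose the best deterministic window. For $n\ge C$ and $\ln p\le n$, the least reliable level of a phase-blind rule on $\mathcal A_r$ has order

$$
\sqrt{\ln p/n}+(\ln p)^{2/9}n^{-4/9}.
$$

For fixed $p\ge4$ and $\rho\to0$, the required record lengths are as follows, up to constants.

| Rule | $\mathcal A_r$ | $\mathcal R_r$, $r\ge2$ |
|---|---|---|
| Best unrestricted rule | at most $\rho^{-2}$ | at most $\rho^{-2}\ln(1/\rho)$ |
| Best phase-blind rule, and global LSP | $\rho^{-9/4}$ | between $\rho^{-3+1/(4r-1)}$ and $\rho^{-3}$ |
| SGL with phase-blind tuning | at least $\rho^{-5/2}$ | at least $\rho^{-4+1/r}$ |

*Proof.* The first row is Theorem 3(a).

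On $\mathcal A_r$, the terms $M^{-2}$ and $(M\ln p)^{1/4}n^{-1/2}$ balance at $M\asymp(n^2/\ln p)^{1/9}$, where $K^2\ge M$. For fixed $p$ we have $\nu\asymp(nK)^{-1/4}$. On $\mathcal R_r$, the lower bound is therefore smallest at $K\asymp n^{r/(3r-1)}$, and Theorem 2 is applied with $K\asymp n^{1/3}$.

For SGL, balance the first term of each bound in Theorem 1 against $K^{-1/2}$. In the cases excluded from Theorem 3(b), Theorem 1 already gives $\rho\ge cn^{-1/4}(\ln n)^{-1/2}$, which is stronger. ∎

**Remark 1.** The windows $K\asymp n^\gamma$, $1/2<\gamma<1$, of [4] satisfy $K^2\ge M$ for large $n$. For VAR models of fixed dimension, the best exponent is $\gamma=7/9$. If $M$ stays fixed, as in the experiments of [4], the reliable level does not tend to zero.

**Remark 2.** The window may depend on $n,p,\rho$ and the class, but not on the data. Theorem 2(b) concerns global minimizers, with $\epsilon$ small in terms of $n$. We do not claim that the reweighting algorithm finds them. On $\mathcal R_r$, our two bounds differ by a factor of order at most $K^{1/(4r)}$.

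## 4. Examples: Proof of Theorem 1

### 4.1 What smoothing retains

Let $F(u)=\sin^2(\pi nu)/(n\sin^2\pi u)$ be the Fejér kernel. We use

$$
\int F=1,\qquad\sum_{m=0}^{n-1}F(f-m/n)=n,\qquad F(u)\le\min\Big\{n,\frac1{4nu^2}\Big\}\quad(|u|\le\tfrac12).\tag{2}
$$

Let $\Gamma$ be the covariance of $\xi=(\xi_1,\dots,\xi_M)$. Given $B_k\succ0$, let $\Gamma_B$ be the covariance of an array with independent columns, distributed as $\mathcal N_c(0,B_k)$ in band $k$.

**Lemma 1.** Under (A1), $I/(2\beta)\preceq\Gamma\preceq\beta I/2$, and

$$
\mathbb E\hat S_k=\frac1K\sum_{m\in\mathcal B_k}\int S(f)F(f-m/n)\,df,\tag{3}
$$

$$
\|\Gamma-\Gamma_B\|_F^2\le\sum_k\sum_{m\in\mathcal B_k}\int\|S(f)-B_k\|_F^2\,F(f-m/n)\,df.\tag{4}
$$

*Proof.* The covariance of the record has eigenvalues in $[1/\beta,\beta]$. The real coordinates of $\sqrt2\,\xi$ are orthonormal linear functionals of the record, which gives the bounds on $\Gamma$.

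The functions $\phi_m(f)=n^{-1/2}\sum_{t=0}^{n-1}e^{\iota2\pi(f-m/n)t}$, $0\le m<n$, are orthonormal. They satisfy $|\phi_m(f)|^2=F(f-m/n)$ and $\mathbb E\,\mathbf d_m\mathbf d_{m'}^H=\int S\phi_m\bar\phi_{m'}$. This gives (3).

For (4), apply Bessel's inequality to $(S-B_k)\phi_m$ and sum over $m$. The pseudo-covariances are included because $\bar{\mathbf d}_{m'}=\mathbf d_{n-m'}$. ∎

In particular, for a white noise the columns are exactly independent and proper.

The Kullback–Leibler divergence between two well-conditioned Gaussian arrays has order $\|\Gamma_1-\Gamma_0\|_F^2$. The next lemma gains a factor $K$ after smoothing, provided the band means agree.

**Lemma 2.** Let $q\le3$ and $K\ge7$. Let $\xi=(\xi_k)_{k\le M}$, with $\xi_k\in\mathbb C^{q\times K}$, be centered Gaussian with covariance $\Gamma_0$ or $\Gamma_1$, both between $I/(2\beta)$ and $\beta I/2$. Then the two laws of $T=(T_k)$, $T_k=\xi_k\xi_k^H/K$, satisfy

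$$
\mathrm{TV}^2\le C\Big(K\sum_k\|\mathbb E_1T_k-\mathbb E_0T_k\|_F^2+\frac{\|\Gamma_1-\Gamma_0\|_F^2}{K}\Big).\tag{5}
$$

*Proof.* Put $\Delta=\Gamma_1-\Gamma_0$, and let $\xi$ have covariance $\Gamma_t=\Gamma_0+t\Delta$, $0\le t\le1$. Set $J=\frac12\Delta\Gamma_t^{-1}$ and $u=J\xi$. For smooth, compactly supported $\varphi$ with $|\varphi|\le1$, Gaussian integration by parts gives

$$
\frac d{dt}\mathbb E\varphi(T)=\tfrac12\mathbb E\operatorname{tr}\big(\Delta\nabla^2(\varphi\circ T)\big)=\mathbb E\langle\nabla(\varphi\circ T),u\rangle.
$$

We replace $u$ by another vector field that moves $T$ in the same way. Define

$$
H_k=\frac{u_k\xi_k^H+\xi_ku_k^H}{K},\qquad v_k=\tfrac12H_kT_k^{-1}\xi_k.
$$

The derivative of $T_k$ along either $u$ or $v$ equals $H_k$. Therefore

$$
\frac d{dt}\mathbb E\varphi(T)=\mathbb E[\varphi(T)W],\qquad W=\langle\Gamma_t^{-1}\xi,v\rangle-\operatorname{div}v.
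$$

Writing $Dv$ for the Jacobian, the Gaussian divergence identity [18, Prop. 1.3.1] gives

$$
\mathbb EW^2=\mathbb E\langle v,\Gamma_t^{-1}v\rangle+\mathbb E\operatorname{tr}[(Dv)^2]\le2\beta\,\mathbb E\|v\|_F^2+\mathbb E\|Dv\|_F^2.\tag{6}
$$

These steps require $v$ to lie in the Gaussian Sobolev space $W^{1,2}$. The field is smooth outside an algebraic set of codimension at least two, so the integrability bounds below suffice.

First we show that $\mathbb E\|T_k^{-1}\|^4\le C$. The quantity $K/[T_k^{-1}]_{ii}$ is the squared distance of row $i$ of $\xi_k$ from the span of the other rows. We can split off from $\xi$ an independent array of i.i.d. $\mathcal N_c(0,1/\beta)$ entries. Conditioning on the remainder and on the other rows shows that this squared distance stochastically dominates $\beta^{-1}\mathrm{Gamma}(K-q+1)$. Since $K-q+1\ge5$, the claim follows.

Next, $\|T_k^{-1}\xi_k\|^2=K\|T_k^{-1}\|$. The matrix $T_k^{-1}\xi_k$ depends on $2qK$ real coordinates, and each partial derivative has Frobenius norm at most $3\|T_k^{-1}\|$. Hence

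$$
\|v_k\|_F^2+\|Dv_k\|_F^2\le CK(1+\|T_k^{-1}\|^2)\big(\|H_k\|_F^2+\|DH_k\|_F^2\big).
$$

Take expectations. Use Cauchy–Schwarz, the equivalence of moments for Gaussian polynomials of degree at most two, and the Poincaré inequality. The result is at most

$$
CK\big(\|\mathbb EH_k\|_F^2+\mathbb E\|DH_k\|_F^2\big).
$$

Here $\mathbb EH_k=\frac d{dt}\mathbb ET_k=\mathbb E_1T_k-\mathbb E_0T_k$. Let $J_k$ consist of the rows of $J$ in band $k$. Each real coordinate of $H_k$ is a quadratic form whose matrix has Frobenius norm at most $C\|J_k\|_F/K$. Thus

$$
\sum_k\mathbb E\|DH_k\|_F^2\le C\|J\|_F^2/K^2\le C\|\Delta\|_F^2/K^2.
$$

Insert these bounds in (6), integrate over $t$, and take the supremum over $\varphi$. ∎

To obtain examples with $p$ nodes, append $p-q$ independent unit white noises. Their Fourier blocks are independent and invariant in law under right multiplication by unitary matrices. Two values of $\xi_k$ with the same $T_k$ differ by such a multiplication. So the conditional law of the full $\{\hat S_k\}$, given the first $q$ rows, depends only on $T$. Bound (5) therefore holds for every $p$.

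A rule cannot succeed with probability $3/4$ on each of two different graphs if its two output laws have $\mathrm{TV}<1/2$. We use this in three examples.

### 4.2 A delayed fork looks like a triangle

Let $K\ge7$, let $a>0$ be a small constant, and let $e_1,e_2,e_3$ be independent unit white noises. Consider the VAR(1) model

$$
x_2(t)=e_2(t),\qquad x_i(t)=a\,x_2(t-1)+\sqrt{1-a^2}\,e_i(t),\quad i=1,3.
$$

Its PSD is $D(f)\Sigma(1)D(f)^H$, where $D(f)=\operatorname{diag}(e^{-\iota2\pi f},1,e^{-\iota2\pi f})$ and

$$
\Sigma(s)=\begin{pmatrix}1&sa&a^2\\sa&1&sa\\a^2&sa&1\end{pmatrix}.
$$

Its edges are $\{1,2\}$ and $\{2,3\}$, each of weight $a/(1-a^2)$. Direct calculation gives

$$
B_k:=\mathbb E\hat S_k=D(\tilde f_k)\Sigma(s)D(\tilde f_k)^H,\qquad
s=\Big(1-\frac1n\Big)\frac1K\sum_{|l|<K/2}\cos\frac{2\pi l}{n}.
$$

We have $s\ge1/2$ and $h^2/2\le1-s\le Ch$.

Compare the fork with the white noise of covariance $\Sigma(s)$. Since $\det\Sigma(s)\le1$, the cofactor formula gives

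$$
|[\Sigma(s)^{-1}]_{13}|\ge a^2(1-s^2)\ge a^2h^2/2.
$$

The other two off-diagonal entries have modulus at least $sa(1-a^2)$. The graph of this white noise is thus a triangle whose weights are all at least $cM^{-2}$. For small $a$, both processes belong to $\mathcal A_1$.

Multiply band $k$ of the white noise by $D(\tilde f_k)$. This does not change the output of a phase-blind rule, and the resulting array has covariance $\Gamma_B$. Its band means equal those of the fork exactly.

For $m\in\mathcal B_k$, the PSD of the fork satisfies $\|S(m/n+u)-B_k\|_F\le Ca(|u|+h)$. By (2) and (4), $\|\Gamma-\Gamma_B\|_F^2\le Ca^2(1+nh^2)$. Lemma 2 now gives

$$
\mathrm{TV}^2\le Ca^2(1/K+h).
$$

This is below $1/4$ for small $a$. Reliability on $\mathcal A_r$ therefore requires $\rho\ge cM^{-2}$.

### 4.3 A resonance looks like no edge

Let $K\ge7$, $r\ge2$ and $b=c_0hK^{-1/(2r)}$, where $c_0$ is a small constant. With $z=e^{-\iota2\pi f}$ and $a=(1-1/\beta)/2$, put

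$$
\psi(f)=\Big(\frac{bz}{1-(1-b)z}\Big)^r,\qquad
g(f)=a\{\psi(f-\tilde f_1)+\psi(f+\tilde f_1)\},\qquad
S=\begin{pmatrix}1&g\\\bar g&1\end{pmatrix}.
$$

The power series of $\psi$ has no constant term, so $\int\psi=0$. From $|1-(1-b)z|^2=b^2+4(1-b)\sin^2\pi f$ we obtain

$$
|\psi(f)|\le\min\{1,(b/|f|)^r\}\quad(|f|\le\tfrac12),\qquad|\psi(f)|\ge c\quad(|f|\le b).
$$

Also $g(-f)=\bar g(f)$, so $S$ is the PSD of a member of $\mathcal R_r$. The two peaks are at least $h$ apart, hence $\int|g|^2\asymp b$. Since $|\Phi_{12}|\ge|g|$, the single edge has weight at least $c\sqrt b$.

Put $\pi_k(f)=n^{-1}\sum_{m\in\mathcal B_k}F(f-m/n)$. By (2), $\sum_k\pi_k\le1$ everywhere, and

$$
\sum_k|\pi_k(f)-\mathbf 1_{k=1}|\le\frac CK\quad\text{if }|f-\tilde f_1|\le\frac h4,\qquad
\sum_k\pi_k(f)\le\frac CK\quad\text{if }|f+\tilde f_1|\le\frac h4.
$$

By (3), $\mathbb E[\hat S_k]_{12}=h^{-1}\int g\pi_k$. Using $\int\psi=0$, we get

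$$
\sum_k\big|\mathbb E[\hat S_k]_{12}\big|\le\frac Ch\Big(\frac1K\int|\psi|+\int_{|f|>h/4}|\psi|\Big)\le C\Big(\frac b{hK}+\Big(\frac bh\Big)^r\Big).
$$

Compare this process with unit white noise. Taking $B_k=I$ in (4) gives $\|\Gamma-\Gamma_B\|_F^2\le Cnb$. By Lemma 2,

$$
\mathrm{TV}^2\le C\{b/h+K(b/h)^{2r}\}\le Cc_0.
$$

For small $c_0$, reliability on $\mathcal R_r$ therefore requires $\rho\ge cM^{-1/2}K^{-1/(4r)}$.

### 4.4 A weak edge is lost among many bands

Let $P_0$ be the law of $\xi$ for unit white noise. Fix $\lfloor p/2\rfloor$ disjoint pairs of nodes. For each pair, consider the white noise with unit variances, correlation $\rho$ on that pair, and no other correlation. For $\rho\le c$ it belongs to both classes and has one edge, of weight at least $\rho$.

In each band, multiply one row of the pair by an independent uniform phase. A phase-blind rule is unaffected. Let $\Lambda$ be the likelihood ratio of the resulting law with respect to $P_0$.

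The likelihood ratios of $\mathcal N_c(0,I+\Delta)$ and $\mathcal N_c(0,I+\Delta')$ have inner product $\det(I-\Delta\Delta')^{-1}$ under $\mathcal N_c(0,I)$. Hence, with $\theta$ uniform on $[0,2\pi]$,

$$
\mathbb E_0\Lambda^2=\big(\mathbb E|1-\rho^2e^{\iota\theta}|^{-2K}\big)^M
\le\big(\mathbb Ee^{2K\rho^2\cos\theta+2K\rho^4}\big)^M
\le e^{3M\min\{K^2\rho^4,\,K\rho^2\}}.
$$

If $\rho\le c\nu$ with $c$ small, this is at most $p^{1/4}$. Likelihood ratios of different pairs are independent under $P_0$. The uniform mixture over pairs therefore has chi-square divergence at most $(p^{1/4}-1)/\lfloor p/2\rfloor<1$ from $P_0$, so $\mathrm{TV}<1/2$.

A reliable rule would return the empty graph with probability at least $3/4$ under $P_0$ and at most $1/4$ under the mixture. Reliability thus requires $\rho\ge c\min\{1,\nu\}$, for every $K$.

When $K<7$ we have $\nu\ge cM^{-1/4}$, so this bound alone implies Theorem 1. When $K\ge7$, combine it with Sections 4.2 and 4.3. ∎

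## 5. Attainment: Proof of Theorem 2

### 5.1 The centered deviance

Fix a set $A$ of $q$ nodes and a graph $\mathcal H$ on $A$ with $N$ missing edges. In this subsection, $S$ and $\hat S_k$ denote principal submatrices on $A$. For $\Sigma\succ0$, define

$$
\delta(\Sigma)=\min_\Theta\{\operatorname{tr}(\Sigma\Theta)-\ln\det(\Sigma\Theta)-q\},\qquad
e(\Sigma)^2=\sum_{\{i,j\}\notin\mathcal H}|[\Sigma^{-1}]_{ij}|^2.
$$

The minimum is over $\Theta\succ0$ that vanish on the missing edges. By strict convexity and the implicit function theorem, $\delta$ is smooth.

Let $\mathcal K=\{\Sigma:I/(2\beta)\preceq\Sigma\preceq2\beta I\}$. Choose a smooth cutoff $0\le\chi\le1$, invariant under unitary conjugation, that equals one on $\mathcal K$ and has compact support in the positive definite cone. Put $\tilde\delta=\chi\delta$ and

$$
Z_{\mathcal H}=\frac1M\sum_k\tilde\delta(\hat S_k)-\frac NK,\qquad
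\mu_{\mathcal H}=\frac1M\sum_ke(S(\tilde f_k))^2.
$$

The statistic $Z_{\mathcal H}$ is phase-blind.

**Lemma 3.** Under the assumptions of Theorem 2, for each $t_0\ge1$, with probability at least $1-p^{-t_0}$,

$$
c\mu_{\mathcal H}-C\zeta^2\le Z_{\mathcal H}\le C\mu_{\mathcal H}+C\zeta^2.\tag{7}
$$

The constants may also depend on $q$ and $t_0$.

*Proof.* **Geometry.** On compact sets, the function minimized in $\delta$ is comparable to $\|\Theta-\Sigma^{-1}\|_F^2$. If $e(\Sigma)$ is small, deleting the forbidden entries of $\Sigma^{-1}$ gives a feasible $\Theta$ within distance $Ce(\Sigma)$. Thus $\delta\asymp e^2$ on $\mathcal K$.

At a point with $e(\Sigma)=0$, second-order expansion gives

$$
\delta(\Sigma+H)=\tfrac12\|\Pi(\Sigma^{-1/2}H\Sigma^{-1/2})\|_F^2+O(\|H\|^3).
$$

Here $\Pi$ projects onto the orthogonal complement of the matrices $\Sigma^{1/2}U\Sigma^{1/2}$, with $U$ Hermitian and zero on the missing edges. Its real rank is $2N$.

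For $y\sim\mathcal N_c(0,\Sigma)$ and $H=yy^H-\Sigma$, put $\kappa(\Sigma)=\frac12\mathbb E\,\nabla^2\delta(\Sigma)[H,H]$. The matrix $\Sigma^{-1/2}H\Sigma^{-1/2}$ has identity covariance in the space of Hermitian matrices. Hence $\kappa=N$ where $e=0$. By smoothness, $|\kappa-N|\le Ce$ on $\mathcal K$.

**Bias.** In both classes the entries of $S$ have total variation at most $C$. In $\mathcal R_r$, their real and imaginary parts are bounded and have boundedly many intervals of monotonicity. In $\mathcal A_r$, Bernstein's inequality bounds the first four derivatives of the full matrix $\Phi$ in operator norm, and hence those of its inverse.

For $m\in\mathcal B_k$, bound $\|S(m/n+u)-S(\tilde f_k)\|_F^2$ by a constant times the variation of $S$ on the arc of radius $|u|+h$ about $m/n$. Each frequency lies in at most $C(n|u|+K)$ such arcs. Since $\int|u|F(u)\,du\le C\ln n/n$ and $n\le6K^3$,

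$$
\frac1K\sum_k\sum_{m\in\mathcal B_k}\int\|S(f)-S(\tilde f_k)\|_F^2F(f-m/n)\,df\le C\Big(1+\frac{\ln n}K\Big)\le C.
$$

Let $\bar S_k=\mathbb E\hat S_k$. By (3), the left side splits into a squared bias and a variance about $\bar S_k$. Together with (4), this gives

$$
\sum_k\|\bar S_k-S(\tilde f_k)\|_F^2\le C,\qquad\|\Gamma-\Gamma_{\bar S}\|_F^2\le CK.\tag{8}
$$

In $\mathcal A_r$ we also have $\sum_\tau\tau^2\|R(\tau)\|\le C$. Passing from $S(\tilde f_k)$ to $\bar S_k$ multiplies $R(\tau)$ by

$$
(1-|\tau|/n)_+\,\frac1K\sum_{|l|<K/2}\cos(2\pi l\tau/n).
$$

So in this class $\|\bar S_k-S(\tilde f_k)\|\le C(h^2+1/n)$. In both classes, therefore,

$$
\frac1M\sum_k\|\bar S_k-S(\tilde f_k)\|_F^2\le C\zeta^2.\tag{9}
$$

**Mean.** Each coordinate of $K\hat S_k$ is a Gaussian quadratic form of dimension $2qK$ and bounded operator norm. Thus the joint cumulants of $\hat S_k$ of order $j$ are $O(K^{1-j})$, and its third and fourth central moments are $O(K^{-2})$.

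Let $\Delta_k$ be the $k$th diagonal block of $\Gamma-\Gamma_{\bar S}$. Gaussian quadratic forms with symmetric matrices $Q,Q'$ have covariance $2\operatorname{tr}(Q\Gamma Q'\Gamma)$. So the covariance of $\hat S_k$ differs from its value under $\Gamma_{\bar S}$ by $O(K^{-3/2}\|\Delta_k\|_F)$. Taylor's formula for $\tilde\delta$ gives

$$
\mathbb E\tilde\delta(\hat S_k)=\delta(\bar S_k)+\frac{\kappa(\bar S_k)}K+O\big(K^{-2}+K^{-3/2}\|\Delta_k\|_F\big).
$$

We have $|\kappa-N|/K\le\delta/2+CK^{-2}$. By (8) and $K^2\ge M$, the remainders average to at most $C/(K\sqrt M)\le C\nu^2$. Since $\delta\asymp e^2$ and $e$ is Lipschitz on $\mathcal K$, (9) now proves (7) with $\mathbb EZ_{\mathcal H}$ in place of $Z_{\mathcal H}$.

**Concentration.** A nonnegative function with bounded Hessian satisfies $\|\nabla\tilde\delta\|_F^2\le C\tilde\delta$. For $Y=Z_{\mathcal H}+N/K$, this and compact support give

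$$
\|\nabla_\xi Y\|^2=\frac4{M^2K}\sum_k\operatorname{tr}\big(\nabla\tilde\delta(\hat S_k)\,\hat S_k\,\nabla\tilde\delta(\hat S_k)\big)\le\frac{CY}n.
$$

So $\sqrt Y$ is $Cn^{-1/2}$-Lipschitz. By Gaussian concentration, $|\sqrt Y-\sqrt{\mathbb EY}|\le C\sqrt{\ln p/n}$ with the stated probability. On this event,

$$
|Y-\mathbb EY|\le C\sqrt{\mathbb EY\,\ln p/n}+C\ln p/n.
$$

Now $\mathbb EY\le C(\mu_{\mathcal H}+\zeta^2+1/K)$ and $\sqrt{\ln p/(nK)}\le C\nu^2$. The right side is therefore at most an arbitrarily small multiple of $\mu_{\mathcal H}$ plus $C\zeta^2$. This proves (7). ∎

### 5.2 Edge selection in high dimension

Fix $i<j$. Call $A\supseteq\{i,j\}$ *adequate* if it contains all neighbors of $i$. For such $A$, the Schur complement formula gives $[(S_{AA})^{-1}]_{ij}=\Phi_{ij}$.

In particular, the even function $|\Phi_{ij}|^2$ has supremum and variation at most $C$. In $\mathcal A_r$ both are at most $C\rho_{ij}^2$, by equivalence of norms on trigonometric polynomials. Intervals of length $h$ centered at the $\tilde f_k$ cover $[0,1/2]$ except for length at most $2h$. The Riemann sum for $\rho_{ij}^2$ therefore has error $O(1/M)$ in $\mathcal R_r$ and $O(\rho_{ij}^2/M)$ in $\mathcal A_r$. In both classes,

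$$
\frac1M\sum_k|\Phi_{ij}(\tilde f_k)|^2\ge\tfrac12\rho_{ij}^2-C\zeta^2.\tag{10}
$$

For bounded $M$, this inequality is trivial because $\rho_{ij}\le\beta$.

Given any statistic $Z(A)$, form

$$
Z^*=\min_{|U|\le d}\ \max_{|U'|\le d}Z(\{i,j\}\cup U\cup U').\tag{11}
$$

Either $U$ or $U'$ can be the neighborhood of $i$. Hence $Z^*$ lies between the smallest and largest values of $Z(A)$ over adequate sets of size at most $2d+2$.

Take $Z(A)=Z_{\mathcal H}$, where $\mathcal H$ is the complete graph on $A$ with $\{i,j\}$ removed. There are at most $p^{4d+2}$ choices of $(i,j,A)$. Apply Lemma 3 with $t_0=4d+4$, and use (10). With probability at least $8/9$, every non-edge has $Z^*\le C\zeta^2$ and every edge has $Z^*\ge c\rho_{ij}^2-C\zeta^2$. Thresholding $Z^*$ proves part (a).

### 5.3 The log-sum objective

We use the Hanson–Wright inequality [19]. For a centered Gaussian $y$ with covariance at most $\beta I$, it states that

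$$
|y^\top Qy-\mathbb Ey^\top Qy|\le C(\|Q\|_F\sqrt t+\|Q\|t)\tag{12}
$$

with probability at least $1-2e^{-t}$.

Let $A=[p]$, and allow the constants to depend on $p$. By (12), all $\hat S_k$ lie in $\mathcal K$ except with probability $CMe^{-cK}\le CK^2e^{-cK}$. Apply Lemma 3 to every graph on $[p]$. With probability at least $3/4$, all $\hat S_k\in\mathcal K$ and

$$
|Z_{\mathcal H}|\le C_1\zeta^2\ \text{ if }\mathcal H\supseteq\mathcal E_0,\qquad
Z_{\mathcal H}\ge c\rho^2-C_1\zeta^2\ \text{ otherwise}.
$$

Work on this event, and tie $\lambda_2$ to $\epsilon$ by

$$
2\lambda_2\ln(1/\epsilon)=\omega:=M(1/K+3C_1\zeta^2).
$$

Let $G_{\mathcal H}$ be the minimum of $G$ over matrices supported on $\mathcal H$. Up to a term that does not depend on $\mathcal H$,

$$
G_{\mathcal H}+\omega|\mathcal H|=M\big(Z_{\mathcal H}+3C_1\zeta^2|\mathcal H|\big).\tag{13}
$$

If $\rho\ge C\zeta$, then $\mathcal E_0$ is the unique minimizer of (13), with margin at least $C_1M\zeta^2$.

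It remains to pass from (13) to LSP. Since $G$ is coercive and the penalty is nonnegative, global minimizers exist. Comparison with $\Phi_k=I$ places them, and the minimizers defining $G_{\mathcal H}$, in a compact set that depends only on $M,p,\beta$.

Let $u>0$ be the norm of a selected group. Stationarity along that group gives $\lambda_2/(u+\epsilon)\le C_M$, and compactness gives $u+\epsilon\le C_M$. The penalty on this edge is therefore

$$
2\lambda_2\ln(1+u/\epsilon)=\omega+2\lambda_2\ln(u+\epsilon)=\omega+o(1)
$$

as $\epsilon\to0$, uniformly on the event.

Thus a global minimizer with edge set $\hat{\mathcal E}$ has objective at least $G_{\hat{\mathcal E}}+\omega|\hat{\mathcal E}|-o(1)$. The minimizer defining $G_{\mathcal E_0}$ has objective at most $G_{\mathcal E_0}+\omega|\mathcal E_0|+o(1)$. For a sufficiently small deterministic $\epsilon$, the margin in (13) forces $\hat{\mathcal E}=\mathcal E_0$. ∎

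## 6. Other Rules: Proof of Theorem 3

For part (a), we may assume that the stated level is at most $\beta$, since otherwise the empty graph is always correct. By (11), it suffices to estimate $\rho_{ij}$ to the stated order, simultaneously from all adequate sets $A$ of size at most $2d+2$.

**Autoregressions.** Write $\Phi(f)=\sum_{|\tau|\le r}\phi(\tau)e^{-\iota2\pi f\tau}$. Let $V_A$ be the covariance matrix of $(x_l(t-\tau))_{l\in A,\,|\tau|\le r}$. Its eigenvalues lie in $[1/\beta,\beta]$.

The identity $\Phi S=I$ reads $\sum_\tau\phi(\tau)R(s-\tau)=\mathbf 1_{s=0}I$. For adequate $A$, it shows that row $(i,0)$ of $V_A^{-1}$ is $(\phi_{il}(\tau))_{l,\tau}$. Also $\rho_{ij}^2=\sum_\tau\phi_{ij}(\tau)^2$.

By (12), with probability at least $3/4$, all sample covariances at lags up to $2r$ have error at most $C\sqrt{\ln p/n}$. Substituting them in $V_A$ and inverting gives the required estimates.

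**Rational spectra.** Consider the rational functions of degree at most $2r$ that are bounded by $\beta$ on the circle. The subgraphs of their real and imaginary parts are positivity sets of a vector space of bounded dimension. Bounded classes with this property have polynomial $L^2$ covering numbers [20, Lemma 2.6.15 and Theorem 2.6.7]. Choose within the class a $1/n$-net with at most $n^C$ elements.

Let $g$ be an entry of $S$, and let $I_n(f)$ be the corresponding cross-periodogram, defined for all $f$. Let $\hat g$ minimize $\|g'\|_2^2-2\operatorname{Re}\langle I_n,g'\rangle$ over $g'$ in the net. If $g^\circ$ is the net point nearest to $g$, then

$$
\|\hat g-g\|_2^2\le n^{-2}+2\operatorname{Re}\langle I_n-g,\hat g-g^\circ\rangle.\tag{14}
$$

For $v=g'-g^\circ$, the variable $\operatorname{Re}\langle I_n,v\rangle$ is a quadratic form with $\|Q\|_F\le\|v\|_2/\sqrt n$ and $\|Q\|\le2\beta/n$. Its bias is at most $2\beta\|F*g-g\|_1\le C\ln n/n$, because $g$ has bounded variation.

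Apply (12) with $t=C\ln(np)$ to all entries and all net points. Then (14) gives $\|\hat g-g\|_2^2\le C\ln(np)/n$ for all entries, with probability at least $3/4$.

Finally, project the resulting estimate of $S_{AA}(f)$ onto $\{\beta^{-1}I\preceq\Sigma\preceq\beta I\}$, invert, and take the $L^2$ norm of entry $(i,j)$. Each operation is Lipschitz, which proves part (a).

**Sparse-group lasso.** Take the white noise with covariance

$$
\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}\oplus\beta I_{p-2}.
$$

Suppose SGL selects exactly $\{1,2\}$, so that its solution is block diagonal. As in the screening rule of [21], the optimality conditions give

$$
\sum_k(|[\hat S_k]_{34}|-\lambda_1)_+^2\le\lambda_2^2<\sum_k(|[\hat S_k]_{12}|-\lambda_1)_+^2.\tag{15}
$$

The first inequality is the condition for group $(3,4)$ to vanish. If the second failed, the unique solution on nodes $\{1,2\}$ would be diagonal.

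Let $\sigma_j$ denote the sum of the $j$ largest moduli of a vector. The function $(u-\lambda_1)_+^2$ is convex and nondecreasing. By weak majorization, (15) fails for every tuning if

$$
\sigma_j(\hat S^{(12)})\le\sigma_j(\hat S^{(34)})\quad\text{for all }j\le M.\tag{16}
$$

Conditioning on rows 1 and 3, we can write

$$
[\hat S_k]_{12}=\rho[\hat S_k]_{11}+\sqrt{(1-\rho^2)[\hat S_k]_{11}/K}\;z_k,\qquad
[\hat S_k]_{34}=\sqrt{\beta[\hat S_k]_{33}/K}\;z'_k,
$$

with independent standard complex Gaussians $z_k,z'_k$. Let $M\to\infty$. Since $K\ge(\ln M)^2$, we have $[\hat S_k]_{11}\to1$ and $[\hat S_k]_{33}\to\beta$ in probability, uniformly in $k$.

The function $\sigma_j$ is $\sqrt j$-Lipschitz. Splitting the coordinates into $j$ groups and taking a maximum in each gives $m_j:=\mathbb E\sigma_j(z)\ge cj\sqrt{\ln(eM/j)}$. For every $\eta>0$, Gaussian concentration and dominated convergence give

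$$
\sum_{j\le M}\mathbb P(|\sigma_j(z)-m_j|>\eta m_j)\le2\sum_{j\le M}e^{-c\eta^2j\ln(eM/j)}\to0.
$$

Hence, with probability tending to one and uniformly in $j$,

$$
\sqrt K\,\sigma_j(\hat S^{(12)})\le(1+C\rho\sqrt K+o(1))\,m_j,\qquad
\sqrt K\,\sigma_j(\hat S^{(34)})\ge(\beta-o(1))\,m_j.
$$

Since $\beta>1$, (16) follows when $\rho\sqrt K$ is at most a small constant. ∎

## 7. Conclusions

A phase-blind rule faces two opposing constraints. Wide bands make a delayed common input look like a direct edge, and narrow bands split a weak edge into pieces whose phases the rule cannot combine. For VAR models satisfying (A1)–(A2), with a window chosen in advance, these constraints determine the resolution limit up to constants.

In fixed dimension, the log-sum objective of [4] attains this limit when it is suitably tuned and globally minimized. No other penalty on the moduli can improve its worst-case rate. Reaching the parametric rate requires using the phase relations between bands or changing the smoothing step.
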